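\documentclass[peerreview,12pt,letterpaper]{IEEEtran}
\usepackage{amsmath,amssymb}
\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}
\newtheorem{defn}{Definition}

\begin{document}

\title{\LARGE A Short Proof of Optimal Pricing for Medium Access Games
in Poisson Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper gives a short proof of a theorem of Hanawal, Altman and Baccelli on
Aloha in a Poisson bipolar network with Rayleigh fading. The theorem says that,
whether the nodes value goodput or delay, a suitable linear price on
transmissions creates a symmetric Nash equilibrium that performs as well as the
best common Medium Access Probability (MAP). For delay, the original proof
solves for the equilibria on two branches of the Lambert function and then
optimizes over the price. We fix the desired MAP and read the price off an
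algebraic identity. At that price, a deviating node loses nothing in the goodput
game and loses a positive multiple of a square in the delay game. The proof uses
no fixed point theorem, no Lambert function and no optimization over prices. The
same identity determines all optimal prices and all symmetric equilibria, and it
leads to a correction of the price of anarchy in the delay game.
\end{abstract}

\begin{IEEEkeywords}
Game Theory; Pricing; Spatial Aloha; Stochastic Geometry; Price of Anarchy
\end{IEEEkeywords}

\section{INTRODUCTION}
The subject of this paper is the use of prices to regulate selfish access to a
wireless channel. Finding the equilibria of a game usually takes more work than
checking a proposed one. A regulator who already knows the desired operating
point needs only the check. We apply this observation to the medium access games
of Hanawal, Altman and Baccelli \cite{HAB}.\footnote{Statement numbers and
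comments refer to the arXiv version of \cite{HAB}.}

Their setting, which we keep throughout, is as follows:
\begin{itemize}
\item transmitters form a planar Poisson process, each with its own receiver at
a fixed distance and an unlimited supply of packets;
\item a node transmits in each slot with a Medium Access Probability (MAP) that
it selects without seeing the network;
\item reception is decided by a signal to interference threshold, with Rayleigh
fading, power law path loss and no noise;
\item every transmission costs $\rho$, and the solution concept is the symmetric
Nash equilibrium (SNE).
\end{itemize}
The geometry enters through one constant $a>0$: a node that uses MAP $q$ while
the others use $p$ has goodput $qe^{-ap}$ and potential delay $e^{ap}/q$. The
benchmark, called the team optimum, is the best goodput or delay that a common
MAP can deliver. It does not count payments.

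We prove the following.
\begin{enumerate}
\item In the goodput game, the team optimum is attained at a SNE under the price
$1/e$ if $a>1$, and $e^{-a}$ if $a\le1$. This SNE is unique
(Theorem~\ref{thm:goodput}).
\item In the delay game, the team optimum is attained at a SNE under the price
$ea^2$ if $a>1$, and $e^a$ if $a\le1$ (Theorem~\ref{thm:delay}). This SNE is
unique exactly when $a<a_0\approx3.513$ (Proposition~\ref{prop:unique}).
\end{enumerate}
The two attainment statements make up the main result of \cite{HAB} (Theorems 1
and 2 and Proposition 4 there). The delay case is the harder one in \cite{HAB}.
Here it comes down to one line: for any target $p\in(0,1]$, the price
$\rho=e^{ap}/p^2$ gives
\begin{equation}
\label{eq:square}
\Big(\frac{e^{ap}}{q}+\rho q\Big)-\Big(\frac{e^{ap}}{p}+\rho p\Big)
=\frac{\rho\,(q-p)^2}{q}\ge0,\qquad 0<q\le1 .
\end{equation}
No deviation lowers a node's cost, so $p$ is a SNE. It remains to take for $p$
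the best common MAP, which is $\min\{1,1/a\}$.

\noindent\textbf{Related Work:}
The network model and its coverage formula are due to Baccelli, B{\l}aszczyszyn
and M\"uhlethaler \cite{BBM}, and the best common MAP can be found in
\cite[Chap.~16]{BB}. We reprove both facts. Later work on this model includes
selfish nodes that harvest energy \cite{Vaze} and cooperating nodes that adapt
to the local topology \cite{BS}.

The only earlier proof of the pricing theorem that we know is the one in
\cite{HAB}. It invokes Kakutani's theorem for existence, writes the SNE as a
function of the price, and optimizes over the price. For goodput this is already
brief. For delay it requires solving a transcendental equation by the Lambert
function $\mathbb W$ (Lemma 3 there), deciding which branches give probabilities
(Lemmas 4 and 5), differentiating $\mathbb W$ to prove quasiconvexity (Lemma 6),
and solving a constrained minimization whose value is finally compared with the
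team optimum. None of these steps occurs below. The two optima agree because
every positive MAP is a SNE at some price.

The principle behind our proof is classical. Corrective charges go back to Pigou
\cite{Pigou}, and sustaining an allocation by a price equal to marginal utility
is standard in network rate control \cite{Kelly}. The closest argument that we
know is that of Canzian, Xiao, Zorzi and van der Schaar
\cite[Sec.~IV-A]{CXZS}. For finitely many users with logarithmic utilities on a
collision channel, they express the prices through the access probabilities and
optimize over the latter. Our contribution is to show that this change of
variable removes the analytic work from \cite{HAB}. It is effective because an
interior MAP determines a single elementary price, even when a price admits
several equilibria.

Section~\ref{sec:model} describes the model, and Section~\ref{sec:team} finds
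the team optimum. Section~\ref{sec:game} finds the prices that sustain a given
MAP. The pricing theorems follow by substitution in Sections~\ref{sec:goodput}
and~\ref{sec:delay}. Section~\ref{sec:poa}, which they do not depend on, treats
the price of anarchy, and Section~\ref{sec:end} concludes. The appendices contain
the coverage computation and the proofs for Section~\ref{sec:poa}.

\section{MODEL AND SETUP}
\label{sec:model}
The transmitters form a homogeneous Poisson process of intensity $\lambda>0$ in
$\mathbb R^2$. Each has unit power and a receiver at distance $r>0$. A signal
sent over distance $u$ arrives with power $F\,(Au)^{-\beta}$, where $A>0$ and
$\beta>2$. The fading variables $F$ are exponential with mean $1/\mu$, and are
independent of each other and of the locations. In each slot, every node
transmits with probability equal to its MAP, independently of everything else. A
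transmission succeeds when its received power is more than $T>0$ times the total
power received from the other active transmitters.

The \emph{goodput} $g(q,p)$ is the probability that a typical node transmits
successfully in a given slot, when it uses MAP $q$ and all other nodes use $p$.
Its \emph{potential delay} is $1/g(q,p)$, with $1/0=\infty$. Put
\[
C=2\pi r^2T^{2/\beta}\int_0^\infty\frac{v\,{\rm d}v}{1+v^\beta},
\qquad a=\lambda C .
\]
The integral is finite because $\beta>2$, and $C$ is the constant of \cite{HAB}.

\begin{lemma}[\cite{BBM}]
\label{lem:coverage}
For $q,p\in[0,1]$, we have $g(q,p)=qe^{-ap}$.
\end{lemma}

\section{RATE CONTROL: THE TEAM CASE}
\label{sec:team}
When all nodes use MAP $p$, the density of success and the spatial delay density
are
\[
d_s(p)=\lambda pe^{-ap},\qquad d_t(p)=\lambda e^{ap}/p=\lambda^2/d_s(p).
\]

\begin{proposition}[{\cite[Chap.~16]{BB}}]
\label{prop:team}
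The MAP $p_m=\min\{1,1/a\}$ is the unique maximizer of $d_s$ and the unique
minimizer of $d_t$ on $[0,1]$.
\end{proposition}
\begin{IEEEproof}
The derivative $d_s'(p)=\lambda(1-ap)e^{-ap}$ is positive for $p<1/a$ and
negative for $p>1/a$.
\end{IEEEproof}

\section{RATE CONTROL: THE NON-COOPERATIVE CASE}
\label{sec:game}
Now let each node choose its own MAP and pay $\rho\ge0$ per transmission. A node
that plays $q$ against the common MAP $p$ has utility
\[
U(q,p)=
\begin{cases}
qe^{-ap}-\rho q & \text{in the goodput game},\\
-e^{ap}/q-\rho q & \text{in the delay game}.
\end{cases}
\]

\begin{defn}
A MAP $p\in[0,1]$ is a SNE if $U(p,p)\ge U(q,p)$ for all $q\in[0,1]$. A price is
\emph{optimal} if some SNE at that price attains the team optimum.
\end{defn}

In the goodput game $U(q,0)=q(1-\rho)$, so $0$ is a SNE exactly when $\rho\ge1$.
In the delay game the MAP $0$ has utility $-\infty$, so it is neither a SNE nor a
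profitable deviation. For $p>0$, define
\[
R(p)=
\begin{cases}
e^{-ap} & \text{in the goodput game},\\
e^{ap}/p^2 & \text{in the delay game}.
\end{cases}
\]

\begin{lemma}
\label{lem:price}
In either game, $p\in(0,1)$ is a SNE if and only if $\rho=R(p)$, and $p=1$ is a
SNE if and only if $\rho\le R(1)$.
\end{lemma}
\begin{IEEEproof}
Expanding both sides shows that
\begin{equation}
\label{eq:identity}
U(p,p)-U(q,p)=(p-q)\big(R(p)-\rho\big)+E,
\end{equation}
where $E=0$ for goodput and $E=R(p)(p-q)^2/q$ for delay. Under the stated
conditions both terms on the right are nonnegative, so $p$ is a SNE. Otherwise
either $\rho>R(p)$, or else $\rho<R(p)$ and $p<1$. Take $q$ slightly below $p$ in
the first case and slightly above $p$ in the second. The linear term is then
negative and dominates $E=O((p-q)^2)$, so the deviation is profitable.
\end{IEEEproof}

A SNE is a common MAP, so by Proposition~\ref{prop:team} no SNE at any price
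outperforms $p_m$, and a price is optimal exactly when it makes $p_m$ a SNE.
Since $p_m<1$ precisely when $a>1$, Lemma~\ref{lem:price} gives, in both games,
\begin{equation}
\label{eq:optimal}
\{\text{optimal prices}\}=
\begin{cases}
\{\rho^*\} & \text{if } a>1,\\
[0,\rho^*] & \text{if } a\le1,
\end{cases}
\qquad\text{where }\rho^*=R(p_m).
\end{equation}
All that is left is to evaluate $R$ and the densities at $p_m$.

\section{GOODPUT BASED UTILITY}
\label{sec:goodput}
Here $R(p)=e^{-ap}$ decreases strictly from $1$ to $e^{-a}$. Hence each price has
exactly one SNE:
\begin{equation}
\label{eq:goodputSNE}
p^*=
\begin{cases}
1 & \text{if } \rho\le e^{-a},\\
-(\log\rho)/a & \text{if } e^{-a}<\rho<1,\\
0 & \text{if } \rho\ge1 .
\end{cases}
\end{equation}
Substituting $p_m=\min\{1,1/a\}$ into (\ref{eq:optimal}) and into $d_s$ proves
the first pricing theorem.

\begin{thm}[{\cite[Thm.~1]{HAB}}]
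\label{thm:goodput}
In the goodput game on the network of Section~\ref{sec:model}, the team optimum
$p_m$ is the unique SNE at the price $\rho^*$, where\footnote{Equations (6) and
(14) of \cite{HAB} print $1/(e\lambda C)$ for the first density. That is the
goodput per node, before multiplication by $\lambda$.}
\[
\big(\rho^*,\,d_s(p_m)\big)=
\begin{cases}
\big(1/e,\ 1/(eC)\big) & \text{if } \lambda C>1,\\
\big(e^{-\lambda C},\ \lambda e^{-\lambda C}\big) & \text{if } \lambda C\le1 .
\end{cases}
\]
No SNE at any price has a larger density of success. The optimal prices are
those in (\ref{eq:optimal}).
\end{thm}

\section{DELAY BASED UTILITY}
\label{sec:delay}
\noindent\textbf{Optimal Pricing:}
Here $R(1/a)=ea^2$ and $R(1)=e^a$. The same substitution, into
(\ref{eq:optimal}) and into $d_t$, proves the second pricing theorem.

\begin{thm}[{\cite[Thm.~2 and Prop.~4]{HAB}}]
\label{thm:delay}
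In the delay game on the network of Section~\ref{sec:model}, the team optimum
$p_m$ is a SNE at the price $\rho^*$, where
\[
\big(\rho^*,\,d_t(p_m)\big)=
\begin{cases}
\big(e(\lambda C)^2,\ \lambda^2eC\big) & \text{if } \lambda C>1,\\
\big(e^{\lambda C},\ \lambda e^{\lambda C}\big) & \text{if } \lambda C\le1 .
\end{cases}
\]
No SNE at any price has a smaller spatial delay density. The optimal prices are
those in (\ref{eq:optimal}).
\end{thm}

These are the prices of \cite{HAB}. For $a>1$ the price is written there as
$(2\lambda\overline C\sqrt e)^2$ with $\overline C=C/2$, which equals $ea^2$. For
$a\le1$ it is given implicitly by $\mathbb W(-a/(2\sqrt{\rho^*}))=-a/2$. As
$\mathbb W$ inverts $w\mapsto we^w$, this says
$(a/2)e^{-a/2}=a/(2\sqrt{\rho^*})$, that is, $\rho^*=e^a$.

\begin{remark}
Independent thermal noise multiplies $g$ by a constant $\kappa\in(0,1]$; see the
proof of Lemma~\ref{lem:coverage}. This leaves $p_m$ unchanged. It multiplies $R$
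and $d_s$ by $\kappa$ in the goodput game, and $R$ and $d_t$ by $1/\kappa$ in the
delay game. Both theorems therefore hold with noise, with prices and densities
rescaled by these factors.
\end{remark}

\noindent\textbf{Other Equilibria:}
As in \cite{HAB}, Theorem~\ref{thm:delay} does not assert that every SNE at
$\rho^*$ is efficient. Lemma~\ref{lem:price} settles when this is so. Since
$\log R(p)=ap-2\log p$, the function $R$ decreases strictly from $\infty$ to
$\rho_t=(ea/2)^2$ on $(0,2/a]$, and then increases strictly to $\infty$. For
$\rho\ge\rho_t$, let $p_0\le2/a\le p_{-1}$ be the solutions of $R(p)=\rho$. The
SNE are those solutions that lie in $(0,1)$, together with $1$ when
$\rho\le e^a$. This gives Table~\ref{tab:sne}.

\begin{table}[h]
\caption{All symmetric equilibria of the delay game}
\label{tab:sne}
\centering
\begin{tabular}{ccc}
$a$ & Price & Set of SNE\\
\hline\hline
$a\le2$ & $\rho\le e^a$ & $\{1\}$\\
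$a>2$ & $\rho<\rho_t$ & $\{1\}$\\
$a>2$ & $\rho_t\le\rho\le e^a$ & $\{p_0,\,p_{-1},\,1\}$\\
any & $\rho>e^a$ & $\{p_0\}$\\
\hline
\end{tabular}
\end{table}

In the third row, $p_0=p_{-1}$ at $\rho=\rho_t$ and $p_{-1}=1$ at $\rho=e^a$, but
$p_0<1$ throughout. For $a>2$ we have $\rho^*=ea^2>\rho_t$, so uniqueness at
$\rho^*$ fails exactly when $a>2$ and $ea^2\le e^a$. The function $a-1-2\log a$
is negative at $2$ and increases strictly to $\infty$ on $[2,\infty)$. Writing
$a_0\approx3.513$ for its zero in that interval, we obtain the following.

\begin{proposition}
\label{prop:unique}
In the delay game at the price $\rho^*$, the MAP $p_m$ is the only SNE if and
only if $\lambda C<a_0$.
\end{proposition}

\section{PRICE OF ANARCHY}
\label{sec:poa}
Following \cite{HAB}, we now count payments as losses and set
\[
PoA(\rho)=\frac{\max_{p\in[0,1]}U(p,p)}{\min_{p\text{ a SNE}}U(p,p)} .
\]

\subsection{Goodput}
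For $\rho\ge1$ the numerator and the denominator both vanish, so we take
$0<\rho<1$. Let $w\in(0,1)$ be the solution of $we^{w-1}=\rho$.

\begin{thm}[{cf.\ \cite[Thm.~3]{HAB}}]
\label{thm:poagoodput}
In the goodput game, $PoA(\rho)=\infty$ for $e^{-a}\le\rho<1$, and in particular
at $\rho^*$. For $0<\rho<e^{-a}$,
\[
PoA(\rho)=
\begin{cases}
\dfrac{\rho(1-w)^2}{aw\,(e^{-a}-\rho)} & \text{if } w\ge1-a,\\[1ex]
1 & \text{if } w<1-a .
\end{cases}
\]
\end{thm}

\subsection{Delay}
Utilities are negative in this game, so $PoA(\rho)\le1$ and smaller values are
worse. Let $J(p)=-U(p,p)=e^{ap}/p+\rho p$, and let $\hat p$ minimize $J$ on
$(0,1]$.

\begin{thm}
\label{thm:poadelay}
In the delay game,
\begin{align*}
PoA(\rho)&=\frac{J(\hat p)}{e^a+\rho}\ge\frac{e^{-a}}2
&&\text{if } 0\le\rho\le e^a,\\
PoA(\rho)&=\frac{J(\hat p)}{2\rho p_0}\ge
\max\Big\{\frac{\hat p}{p_0},\frac1e\Big\}
&&\text{if } \rho>e^a .
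\end{align*}
\end{thm}

\begin{remark}
The bound $\hat p/p_0$ is from \cite[Thm.~4]{HAB}. For $a>2$ and
$\rho_t\le\rho<e^a$ our result differs from that theorem, because Table I of
\cite{HAB} omits the SNE $p=1$, which is the worst one. The lower bound claimed
there on this range can fail. For $\lambda=1$ and $C=10$, it equals
$J(\hat p)/(2\rho)$ evaluated at $\rho=e^{10}$. This is at least $e^{-5}>0.006$,
since $J\ge2\sqrt\rho$. But at $\rho=100e$,
\[
PoA(\rho)\le\frac{J(1/10)}{J(1)}=\frac{20e}{e^{10}+100e}<0.003 .
\]
The pricing theorems are unaffected.
\end{remark}

\section{CONCLUSIONS}
\label{sec:end}
In both games the price $R(p)$ makes any chosen positive MAP $p$ a symmetric
equilibrium. The pricing theorem of Hanawal, Altman and Baccelli is the case
$p=p_m$. The Lambert function appears in their delay analysis because they invert
$R$, and the theorem requires only one value of $R$.

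We have considered only symmetric equilibria and MAPs that do not depend on
location. When $\lambda C\ge a_0$, the optimal price in the delay game also
sustains permanent transmission, and we have not studied which equilibrium the
nodes reach.

\section*{APPENDICES}

\subsection*{Proof of Lemma \ref{lem:coverage}}
This is the computation of \cite{BBM}. It uses three standard facts about a
homogeneous Poisson process $\{X_j\}$ of intensity $\nu$ \cite[Chap.~1]{BB}. Seen
from a typical point, the other points are Poisson of intensity $\nu$ (Slivnyak's
theorem). Keeping each point independently with probability $p$ gives a Poisson
process of intensity $\nu p$. For measurable $h$ with values in $[0,1]$, one has
$\mathbb E\prod_jh(X_j)=\exp\{-\nu\int(1-h)\}$.

By the first two facts, the active interferers of the typical node form a Poisson
process of intensity $\lambda p$. Let $I$ be their total power at its receiver
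$y$. Average first over the fading of the useful signal, then over the other
fading variables, and then over the locations. The probability that a
transmission succeeds is
\begin{align*}
\mathbb E\,e^{-\mu T(Ar)^\beta I}
&=\mathbb E\prod_j\frac1{1+T(r/|X_j-y|)^\beta}\\
&=\exp\Big\{-2\pi\lambda p\int_0^\infty
\frac{u\,{\rm d}u}{1+u^\beta/(Tr^\beta)}\Big\}=e^{-\lambda Cp},
\end{align*}
where the last step substitutes $u=rT^{1/\beta}v$. The node transmits
independently with probability $q$, which gives the lemma. Adding an independent
finite noise power $W\ge0$ to $I$ multiplies the result by
$\kappa=\mathbb E\,e^{-\mu T(Ar)^\beta W}$.

\subsection*{Proof of Theorem \ref{thm:poagoodput}}
By (\ref{eq:goodputSNE}), the utility at the SNE is $\max\{e^{-a}-\rho,0\}$. The
function $U(p,p)=p(e^{-ap}-\rho)$ is positive for small $p>0$, so the ratio is
infinite for $e^{-a}\le\rho<1$. This range contains $\rho^*=e^{-ap_m}$.

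With $y=1-ap$, the derivative of $U(p,p)$ in $p$ is $ye^{y-1}-we^{w-1}$, which
has the sign of $y-w$. The maximizer is therefore $\min\{1,(1-w)/a\}$. If
$w\ge1-a$, then $e^{-ap}=\rho/w$ at the maximizer, and the maximum is
$\rho(1-w)^2/(aw)$. If $w<1-a$, the maximizer is $1$, which is the SNE.

\subsection*{Proof of Theorem \ref{thm:poadelay}}
We have $J(p)=p(R(p)+\rho)$, so by Lemma~\ref{lem:price} a SNE $p<1$ has cost
$2\rho p\le2\rho$. If $\rho\le e^a$, then $1$ is a SNE of cost
$e^a+\rho\in[2\rho,2e^a]$, and so it is the worst SNE. Together with $J\ge1$,
this proves the first line.

If $\rho>e^a$, the only SNE is $p_0\le2/a$, and
\[
J(p_0)=2\rho p_0=2\sqrt\rho\,e^{ap_0/2}\le2e\sqrt\rho .
\]
Since $J(p)\ge1/p+\rho p\ge2\sqrt\rho$ for all $p$, the ratio is at least $1/e$.
Finally, minimality of $\hat p$ on $(0,1]$ gives
$0\ge J'(\hat p)=\rho-(1-a\hat p)R(\hat p)$. Hence $R(\hat p)\ge\rho$ and
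$J(\hat p)\ge2\rho\hat p$, so the ratio is also at least $\hat p/p_0$.

\end{document}
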